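# The Spectral Norm of Ordered Read-Once Branching Programs: A Quasi-Polynomial Idempotent Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A signed sum of $K$ indicators of affine subspaces of $\{0,1\}^n$ has spectral norm at most $K$. The idempotent theorem of Green and Sanders is a converse for integer valued functions, but the published bounds on the number of subspaces are at least exponential in a power of the norm.

This paper proves a quasi-polynomial converse for functions computed by ordered read-once branching programs, deterministic or algebraic. An integer valued function of width $r$ and spectral norm $M$ is a signed sum of
$$2^{O(\log(2M)\,\log^2 r\,\log^2 n)}$$
indicators of affine subspaces. Among integer valued functions of quasi-polynomial width, those of quasi-polynomial norm are therefore exactly the signed sums of quasi-polynomially many affine subspaces. The proof is elementary. The case of unrestricted width remains open.

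**Keywords:** spectral norm, idempotent theorem, branching programs, decision trees.

## 1 Introduction

A function assembled from a few affine subspaces has small spectral norm. Is there any other way for an integer valued function to have small norm?

For functions computed in one pass over the input with little memory, I show that up to quasi-polynomial factors there is not.

SUBSPACES AND THE SPECTRAL NORM. The spectral norm of $f:\{0,1\}^n\to\mathbf R$ is $L(f)=\sum_\gamma|\widehat f(\gamma)|$. It controls the running time of the learning algorithm of Kushilevitz and Mansour [KM] and the length of the sparse approximations of Siu and Bruck [SB]. With these uses in mind, Bellare [Be] asked which functions have small norm, and how the answer relates to their complexity in models of computation.

There is a natural candidate answer. Call a nonempty affine subspace of $\mathbf F_2^n$ a *coset*. For integer valued $f$, let $\mathrm{cs}(f)$ be the least $K$ for which
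$$f=\pm1_{V_1}\pm\dots\pm1_{V_K}$$
with cosets $V_i$, repetitions allowed. Each indicator has norm $1$, so $L(f)\le \mathrm{cs}(f)$. The question is how far this can be reversed.

INDUCTIVE STRUCTURE. Bellare observes that bounds on the norm often come from an inductive structure in the function, as they do for comparison and inner product. Here is a general form of such structure. For a prefix $a\in\{0,1\}^t$ let $f_a(y)=f(ay)$, and define the *rank* of $f$ by
$$\mathrm{rk}(f)=\max_{0\le t\le n}\ \dim\,\mathrm{span}_{\mathbf R}\{f_a: a\in\{0,1\}^t\}.$$

An ordered read-once branching program (OBDD) of width $r$ has at most $r$ different $f_a$ for each $t$, so its rank is at most $r$. More generally, the rank is the least width of an algebraic program $f(x)=u^TA_1(x_1)\cdots A_n(x_n)v$ over the reals [Ni]. Parity, AND, OR, comparison, inner product and majority all have rank $O(n)$ in a suitable order of the variables. Their norms range from $1$ to $2^{n/2}$, so low rank alone says nothing about the norm.

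THE RESULT. Logarithms are to base 2, and implied constants are absolute.

**Theorem 1.1** *Let $n,r\ge2$ and $M\ge1$. Suppose $f:\{0,1\}^n\to\mathbf Z$ has $\mathrm{rk}(f)\le r$ and $L(f)\le M$. Then*
$$\mathrm{cs}(f)\le 2^{O(\log(2M)\,\log^2r\,\log^2n)}\qquad\text{and}\qquad \mathrm{cs}(f)\le\big(n\,2^{\log^4r}\big)^{O(\log r\,\log(2M))}.$$

For constant width the second bound is $n^{O(\log 2M)}$. Both $L$ and $\mathrm{cs}$ are invariant under invertible affine maps of $\mathbf F_2^n$. So it suffices that the rank be small in some order of the variables, or after some linear change of variables.

WHAT'S KNOWN. Green and Sanders [GS] gave a quantitative form of Cohen's idempotent theorem, bounding $\mathrm{cs}(f)$ by a doubly exponential function of $M$. Sanders [Sa] improved this to $\exp(M^{3+o(1)})$. Shpilka, Tal and Volk [STV] obtained parity decision trees of size $2^{O(M^2)}n^{O(M)}$ for boolean functions. These results need no assumption on the rank. But they exceed the trivial bound $2^n$ already for the comparison function, whose norm is linear in $n$.

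Much better bounds are known in special classes. Ada, Fawzi and Hatami [AFH] characterize the norm of symmetric functions. For boolean functions of $\mathbf F_2$-degree $d$, Zhang [Zh], improving [TWXZ], obtains parity decision trees of depth $O(4^d\log M)$. For branching programs there are upper bounds on the Fourier mass of each level [RSV], [SVW]. I know of no earlier description of which programs have small total mass.

WHAT'S NEW. Besides Theorem 1.1, the main points are these.

- *An interpolation formula with integer coefficients* (§3). It applies to families that are only approximately sparse. Its error is a short sum of integer valued functions of small norm. We never need the error itself to have small norm.
- *A single pass over the variables that reduces the norm by a factor* (§§4–5). Induction on the norm is the strategy of [GS], [Sa] and [STV], where a step gains an additive amount. Here a step gains a factor $1-\Omega(1/\log r)$ and does not increase the rank.

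Applications are in §6.

BORROWED TOOLS. Studying the Fourier transform in a prefix of the variables is the idea of [KM]. Hashing frequencies by random linear forms is standard; see [GOSSW]. Lemma 4.2 is a standard packing argument, which I include for completeness.

## 2 Basics

NOTATION AND CONVENTIONS. We identify $\{0,1\}^n$ with $\mathbf F_2^n$. We write $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$ and $\widehat f(\gamma)=\mathbf E[f\chi_\gamma]$. Boolean functions take values $\pm1$. A function of zero variables is a constant.

To do Fourier analysis on a coset we choose an origin and a basis for it. Another choice only permutes the coefficients and changes their signs.

USEFUL FACTS. The following are standard.

**Proposition 2.1**

1. $L(f+g)\le L(f)+L(g)$ *and* $\max_x|f(x)|\le L(f)$.
2. *Restriction to a coset does not increase the norm.*
3. *The indicator of a coset of codimension $c$ has $2^c$ nonzero coefficients, each of absolute value $2^{-c}$.*

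In particular, an integer valued function of norm less than $1$ is zero.

**Proposition 2.2**

1. *If $h$ is a real combination of the $f_a$, $a\in\{0,1\}^t$, then* $\mathrm{rk}(h)\le\mathrm{rk}(f)$.
2. $\mathrm{rk}(f+g)\le\mathrm{rk}(f)+\mathrm{rk}(g)$ *and* $\mathrm{rk}(fg)\le\mathrm{rk}(f)\,\mathrm{rk}(g)$.

**Proof:** For (1), $h_b$ is a combination of the $f_{ab}$. For (2), take the union, or the pairwise products, of spanning sets. ■

## 3 Interpolation over the Integers

### 3.1 The Statement

FAMILIES. A *family* on a coset $W$ assigns to each $a\in W$ an integer valued function $F(a)$, all on one fixed cube. Put
$$\widehat F(\gamma)=\mathbf E_{a\in W}[\chi_\gamma(a)F(a)],\qquad \mu(\gamma)=L(\widehat F(\gamma)).$$
We call $\mu(\gamma)$ the *mass* of the frequency $\gamma$. The family is *$(s,\eta)$-concentrated* if there is a set $\Gamma_0$ of at most $s$ frequencies outside which the total mass is at most $\eta$.

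**Theorem 3.1** *Let $n,s\ge2$ and $\eta\ge0$. Let $F$ be an $(s,\eta)$-concentrated family on a coset $W$ of dimension at most $n$. For some $N\le\min(n,s)^{O(\log s)}$ there is a family*
$$P(a)=\sum_i\pm1_{V_i}(a)\,F(b_i)$$
*with the following properties.*

1. *The sum has at most $N$ terms, each $b_i\in W$, and each $V_i$ is a coset of codimension $O(\log s)$ in $W$.*
2. *For every $a\in W$, the function $F(a)-P(a)$ is a sum of at most $N$ functions. Each is an integer combination of members of $F$ and has norm at most $6\eta$.*

*In particular, $F=P$ when $\eta=0$.*

The proof has two steps. The first interpolates $F$ multiplied by a power of two. The second removes that factor.

### 3.2 Light Operators

Regard $W$ as a vector space. An *operator* is an element $\nu=\sum_{b\in W}\nu_b\tau^b$ of the integer group ring, where $\tau^b\tau^{b'}=\tau^{b+b'}$. Its *weight* is $\sum_b|\nu_b|$. It acts by
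$$(\nu F)(a)=\sum_b\nu_bF(a+b).$$
Let $\widehat\nu(\gamma)=\sum_b\nu_b\chi_\gamma(b)$. Since $(\nu F)(a)=\sum_\gamma\widehat\nu(\gamma)\chi_\gamma(a)\widehat F(\gamma)$, for every $a$ we have
$$L\big((\nu F)(a)\big)\le\|\nu\|_F:=\sum_\gamma|\widehat\nu(\gamma)|\,\mu(\gamma).\tag{1}$$

Call $\nu$ *light* if $\|\nu\|_F\le6\eta$. Write $\nu\approx\nu'$ *at cost $c$* if $\nu-\nu'$ is a sum of at most $c$ light operators. Multiplication by $\pm\tau^b$ preserves lightness. So multiplying such a relation by an operator multiplies its cost by at most the weight of that operator.

DIFFERENCES. For a list $h=(h_1,\dots,h_j)$ of vectors of $W$, not necessarily independent, and for $u\in\mathbf F_2^j$, put
$$\Delta_{h,u}=\prod_{i=1}^j\big(1+(-1)^{u_i}\tau^{h_i}\big)=\sum_{c\in\mathbf F_2^j}(-1)^{c\cdot u}\,\tau^{\sum_ic_ih_i}.\tag{2}$$
Write $\gamma[h]=(\gamma\cdot h_1,\dots,\gamma\cdot h_j)$. The *bucket* $(h,u)$ is the set of $\gamma$ with $\gamma[h]=u$. The transform of $\Delta_{h,u}$ is $2^j$ on this bucket and zero elsewhere. Hence $\|\Delta_{h,u}\|_F$ is $2^j$ times the mass of the bucket.

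**Lemma 3.2** *Let $F$ be $(s,\eta)$-concentrated and let $2^j\ge2s$. For every list $h$ of length $j$ there is a $u$ with $\|\Delta_{h,u}\|_F\le2\eta$.*

**Proof:** At least $2^{j-1}$ of the buckets, counting empty ones, miss $\Gamma_0$. One of them has mass at most $2^{1-j}\eta$. ■

For the rest of this section let
$$k=\lceil\log s\rceil+2,\qquad D=4k+3,\qquad d=k+D.$$

### 3.3 Interpolation with a Denominator

**Lemma 3.3** *There are a set $\Gamma$ of $2^{O(k)}$ frequencies and a list $h$ of length $D$ such that for every $a\in W$,*
$$2^{D+1}\tau^a\ \approx\ Q(a):=2\sum_{\gamma\in\Gamma}\chi_\gamma(a)\,\Delta_{h,\gamma[h]}$$
*at cost $2^{O(k)}$.*

**Proof:** Let $\Gamma$ consist of $\Gamma_0$ and all frequencies of mass greater than $4^{-k}\eta$. Then $|\Gamma|\le s+4^k\le2\cdot4^k$.

Choose $h$ uniformly at random. Two distinct frequencies share a bucket with probability $2^{-D}$. So the probability that two members of $\Gamma$ share one is at most $2\cdot16^k2^{-D}=1/4$.

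Let $X$ be the sum, over the buckets, of the square of the mass that the bucket has outside $\Gamma$. Then
$$\mathbf E[X]\le\sum_{\gamma\notin\Gamma}\mu(\gamma)^2+2^{-D}\eta^2\le2\cdot4^{-k}\eta^2.$$
Thus $X\le4\cdot4^{-k}\eta^2$ with probability at least $1/2$. We can therefore fix $h$ so that every bucket contains at most one member of $\Gamma$, and has mass at most $2\cdot2^{-k}\eta$ outside $\Gamma$.

Now let $a\in W$ and $h'=(h_1,\dots,h_D,a)$. The product in (2) gives
$$2^{D+1}\tau^a=\sum_{u\in\mathbf F_2^{D+1}}(-1)^{u_{D+1}}\Delta_{h',u},\qquad 2\Delta_{h,v}=\Delta_{h',(v,0)}+\Delta_{h',(v,1)}.$$
So $2^{D+1}\tau^a-Q(a)$ is a combination of the $\Delta_{h',u}$ with coefficients in $\{0,\pm1,\pm2\}$. The coefficient is zero when $u=\gamma[h']$ for some $\gamma\in\Gamma$. It remains to show, for each other $u$, that $\Delta_{h',u}\approx0$ at cost $2^{D+1}$.

Fix such a $u$. The bucket $(h',u)$ misses $\Gamma$, so its mass is at most $2\cdot2^{-k}\eta$. Choose a uniformly random $k\times(D+1)$ matrix $A$ over $\mathbf F_2$, and let $Ah'$ be the corresponding list of $k$ combinations of the entries of $h'$. The bucket $(Ah',Au)$ contains the bucket $(h',u)$. It contains any other given frequency with probability $2^{-k}$. Each of the following events therefore has probability at most $1/4$:

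- the new bucket meets $\Gamma_0$;
- the added frequencies outside $\Gamma_0$ have mass greater than $4\cdot2^{-k}\eta$;
- the rows of $A$ are dependent.

Take an $A$ for which none occurs. The new bucket has mass at most $6\cdot2^{-k}\eta$, so $\Delta_{Ah',Au}$ is light.

By (2), this light operator is the part of the sum defining $\Delta_{h',u}$ in which $c$ runs over the row space of $A$. The part over any translate of the row space is $\pm\tau^b\Delta_{Ah',Au}$ for some $b$. Thus $\Delta_{h',u}$ is a sum of $2^{D+1-k}$ light operators. ■

### 3.4 Removing the Denominator

We cannot divide the relation in Lemma 3.3 by two, since light operators must have integer coefficients. Instead we show that differences of high order are already divisible by $2^{D+1}$, up to light operators.

Let $Z=\{b\in W:\gamma\cdot b=0\text{ for all }\gamma\in\Gamma_0\}$. Let $e_1,\dots,e_p$ be a basis of a complement of $Z$, so that $p\le\min(n,s)$. Put $y_i=\tau^{e_i}-1$ and $y^I=\prod_{i\in I}y_i$.

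**Lemma 3.4** *For every $I\subseteq\{1,\dots,p\}$ of size $d$ there is an operator $\rho_I$ with $y^I\approx2^{D+1}\rho_I$. The cost and the weight of $\rho_I$ are both at most $(2p+2)^d$.*

**Proof:** Let $T$ be a set of $k$ indices and apply Lemma 3.2 to the list $(e_i)_{i\in T}$. Each factor of the resulting operator is $-y_i$ or $y_i+2$. So for some $T'\subseteq T$ the operator
$$R_T=y^T+\sum_{\emptyset\ne J\subseteq T'}2^{|J|}\,y^{T\setminus J}$$
is light.

Start with $y^I$. As long as there is a term $\pm2^{d-|I'|}y^{I'}$ with $|I'|\ge k$, choose $T\subseteq I'$ of size $k$ and substitute
$$y^{I'}=y^{I'\setminus T}R_T-\sum_{\emptyset\ne J\subseteq T'}2^{|J|}\,y^{I'\setminus J}.$$
Discard the multiple of $R_T$. This costs at most $2^{d-|I'|}2^{|I'|}=2^d$. The other new terms have the same form as before, with smaller index sets.

A term in this process is determined by the sequence of disjoint nonempty sets $J$ removed from $I$. So at most $(d+1)^d$ terms ever appear. A term left at the end has $|I'|\le k-1$, and hence $d-|I'|\ge D+1$. It is therefore $2^{D+1}$ times an operator of weight at most $2^d$. The bounds follow because $d\le p$. ■

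PROOF OF THEOREM 3.1. Write $a=z+\sum_ia_ie_i$ with $z\in Z$, so that the $a_i\in\{0,1\}$ are $\mathbf F_2$-linear functions of $a$. The transform of $\tau^a-\tau^{a+z}$ vanishes on $\Gamma_0$ and has absolute value at most $2$ elsewhere. This operator is therefore light, and at cost $1$,
$$\tau^a\approx\prod_{i=1}^p(1+a_iy_i).$$

Put $a^I=\prod_{i\in I}a_i$ and $a_{>I}=\sum_{i>\max I}a_ie_i$. Expand the product, grouping the terms of degree at least $d$ by their first $d$ indices. This gives
$$\prod_{i=1}^p(1+a_iy_i)=\sum_{|I|<d}a^Iy^I+\sum_{|I|=d}a^I\,y^I\,\tau^{a_{>I}}.$$
The last sum is empty if $p<d$. Apply Lemma 3.4 and then Lemma 3.3 to each of its terms. We obtain
$$\tau^a\approx\sum_{|I|<d}a^Iy^I+\sum_{|I|=d}a^I\,\rho_I\,Q(a_{>I})\tag{3}$$
at cost $(p+2)^{O(k)}$.

Multiplied out, the right side of (3) is a sum of $(p+2)^{O(k)}$ terms of the forms
$$\pm a^I\tau^b\qquad\text{and}\qquad\pm a^I\chi_\gamma(a_{>I})\,\tau^b,$$
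where the sign and $b$ do not depend on $a$. The function $a^I$ is the indicator of a coset of codimension $|I|$. The function $a^I\chi_\gamma(a_{>I})$ is a signed sum of at most two indicators of cosets of codimension at most $d+1$.

Apply both sides of (3) to $F$ and evaluate at the origin. The left side becomes $F(a)$, and the right side defines $P(a)$. By (1), each light operator contributes an integer combination of members of $F$ with norm at most $6\eta$. ■

## 4 Prefixes That Keep the Norm

In this section and the next, fix a nonzero $g:\{0,1\}^m\to\mathbf Z$ with $m\le n$ and $\mathrm{rk}(g)\le r$. Put $\lambda=L(g)$. The *loss* of a prefix $a$ is
$$\mathrm{loss}(a)=\lambda-L(g_a)\ \ge0.$$
A prefix of large loss is good for an induction on the norm. We need to understand the others.

### 4.1 They Are Nearly Closed under Addition

**Lemma 4.1** *If $j$ is odd and $a_1,\dots,a_j\in\{0,1\}^t$, then $\mathrm{loss}(a_1+\dots+a_j)\le\sum_i\mathrm{loss}(a_i)$.*

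**Proof:** Write the coefficients of $g$ as $c(\gamma,z)$, with $\gamma\in\{0,1\}^t$ and $z\in\{0,1\}^{m-t}$. Then
$$L(g_a)=\max_\theta\sum_{\gamma,z}\theta(z)\,c(\gamma,z)\,\chi_\gamma(a),$$
where $\theta$ ranges over choices of signs. Let $\theta_a$ attain the maximum. Put $\sigma_a(\gamma,z)=\theta_a(z)\,\mathrm{sign}(c(\gamma,z))\,\chi_\gamma(a)$, with $\mathrm{sign}(0)=1$. Thus $\mathrm{loss}(a)=\sum_{\gamma,z}|c|\,(1-\sigma_a)$.

For $a=\sum_ia_i$, try $\theta=\prod_i\theta_{a_i}$. Since $j$ is odd, this gives
$$\mathrm{loss}(a)\le\sum_{\gamma,z}|c|\Big(1-\prod_i\sigma_{a_i}\Big)\le\sum_i\sum_{\gamma,z}|c|\,(1-\sigma_{a_i}).\quad\blacksquare$$

**Lemma 4.2** *Let $\kappa\ge0$ be an integer, and let $A$ have density at least $2^{-\kappa}$ in its affine span over $\mathbf F_2$. Then every point of the span is a sum of an odd number, at most $3\kappa+3$, of points of $A$.*

**Proof:** Fix $a_0\in A$ and let $B=A+a_0$. Write a point $x$ of the linear span of $B$ as $b_1+\dots+b_j$, with $b_i\in B$ and $j$ minimal. Form $\lfloor j/3\rfloor$ disjoint triples of indices. For each union of triples, translate $B$ by the sum of the corresponding $b_i$.

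These translates are disjoint. Otherwise a sum of at least three of the $b_i$ would equal a sum of two members of $B$, and $j$ would not be minimal. Hence $\lfloor j/3\rfloor\le\kappa$, so $j\le3\kappa+2$.

Finally, $a_0+x$ is the sum of the points $b_i+a_0\in A$, together with $a_0$ if $j$ is even. ■

### 4.2 They Carry Few Frequencies

Call a coset $W\subseteq\{0,1\}^t$ *flat* if each of its points has loss at most $\lambda/48$. The next lemma is the only place where the rank bound is used.

**Lemma 4.3** *If $W$ is flat, the family $a\mapsto g_a$ on $W$ is $(r,\lambda/12)$-concentrated.*

**Proof:** Let $c(\gamma,z)$ be the coefficients of the restriction of $g$ to $W\times\{0,1\}^{m-t}$. View them as a matrix with rows $\gamma$ and columns $z$. Its rank is at most $r$, and the mass of $\gamma$ is the $\ell_1$ norm of row $\gamma$.

Let $p_z$ be the $\ell_1$ norm of column $z$, and let $q_z$ be the largest absolute value in that column. Then $\sum_zp_z\le\lambda$. By Cauchy–Schwarz and Parseval,
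$$\frac{47}{48}\lambda\le\mathbf E_{a\in W}L(g_a)\le\sum_z\Big(\sum_\gamma c(\gamma,z)^2\Big)^{1/2}\le\sum_z\sqrt{p_zq_z}\le\sum_z\frac{p_z+q_z}2.$$
It follows that
$$\sum_z(p_z-q_z)\le\lambda/24.\tag{4}$$

Assign each column to a row in which it attains its largest absolute value. For a row $\gamma$, let $\alpha_\gamma$ be the sum of $q_z$ over the columns assigned to it. Let $\beta_\gamma$ be the sum of $p_z-q_z$ over the same columns. Adding these columns with suitable signs gives a vector $v_\gamma$ in the column space. Its entry at $\gamma$ is $\alpha_\gamma$, and its other entries have total absolute value at most $\beta_\gamma$.

Let $\Gamma_0=\{\gamma:\alpha_\gamma>\beta_\gamma\}$. On the rows in $\Gamma_0$, the vectors $v_\gamma$ with $\gamma\in\Gamma_0$ form a strictly diagonally dominant matrix. They are therefore independent, so $|\Gamma_0|\le r$. By (4), the mass outside $\Gamma_0$ is at most
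$$\sum_{\gamma\notin\Gamma_0}\alpha_\gamma+\sum_z(p_z-q_z)\le2\sum_z(p_z-q_z)\le\lambda/12.\quad\blacksquare$$

## 5 Reducing the Norm in One Pass

Put
$$\kappa=\lceil\log r\rceil+2,\qquad\epsilon=\frac1{48(3\kappa+3)}.$$
Call a function on $\{0,1\}^{m-t}$ *reduced at time $t$* if it is integer valued, lies in the real span of the $g_a$ with $a\in\{0,1\}^t$, and has norm at most $(1-\epsilon)\lambda$.

A reduced function has rank at most $r$, by Proposition 2.2. Its negative is reduced. Fixing its first variable gives a function reduced at time $t+1$.

### 5.1 A Chain of Flat Cosets

Let $W_0$ consist of the empty prefix. It is flat. Given a flat $W_{t-1}$ with $t\le m$, let
$$U_t=W_{t-1}\times\{0,1\},\qquad A_t=\{a\in U_t:\mathrm{loss}(a)<\epsilon\lambda\}.$$
There are two cases.

- If $|A_t|\ge2^{-\kappa}|U_t|$, let $W_t$ be the affine span of $A_t$. It has codimension at most $\kappa$ in $U_t$. By Lemmas 4.1 and 4.2 its points have loss at most $(3\kappa+3)\epsilon\lambda=\lambda/48$. So it is flat.
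- Otherwise let $W_t=\emptyset$ and stop.

Let $t^*$ be the last time reached. Either $W_{t^*}$ is empty or $t^*=m$.

**Lemma 5.1** *If $1\le t\le t^*$ and $a\in U_t\setminus W_t$, then $g_a$ is a sum of at most $2^\kappa$ functions reduced at time $t$.*

**Proof:** If $a\notin A_t$, then $g_a$ is itself reduced. So assume $a\in A_t$. Since $a\notin W_t$, we are in the case $|A_t|<2^{-\kappa}|U_t|$.

Let $F$ be the family $b\mapsto g_b$ on $U_t$. Apply Lemma 4.3 to $W_{t-1}$ and move the variable $x_t$ into the prefix. Each frequency splits into two, whose masses add up to the old mass. Thus $F$ is $(2r,\lambda/12)$-concentrated.

Choose $h_1,\dots,h_\kappa$ independently and uniformly from the direction space of $U_t$. For each nonzero $c\in\mathbf F_2^\kappa$, the point $a+\sum_ic_ih_i$ is uniform in $U_t$. So there is a choice for which none of these $2^\kappa-1$ points lies in $A_t$. The members of $F$ at these points are reduced.

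Since $2^\kappa\ge4r$, Lemma 3.2 and (1) give a $u$ with $L((\Delta_{h,u}F)(a))\le\lambda/6$. This function is reduced too. By (2), it equals $g_a$ plus a signed sum of the other $2^\kappa-1$ functions. Solve for $g_a$. ■

### 5.2 Telescoping along the Chain

**Lemma 5.2** *The function $g$ is a sum of at most $N$ terms*
$$1_V(x_1,\dots,x_t)\;h(x_{t+1},\dots,x_m),$$
*where $t$ may vary from term to term and $V$ is a coset. In each term, either $h$ is reduced at time $t$, or $h$ is an integer constant of absolute value at most $\lambda$. The bound $N$ depends only on $n$ and $r$, and*
$$\log N=O\big(\min\{\log r\,\log^2n,\ \log n+\log^4r\}\big).$$

**Proof:** For each $t\ge1$ with $W_t$ nonempty, apply Theorem 3.1 to the family $a\mapsto g_a$ on $W_t$. By Lemma 4.3 we may take $s=r$ and $\eta=\lambda/12$. We obtain a family $P_t$ with at most
$$N_1=\min(n,r)^{O(\log r)}$$
terms. Since $6\eta=\lambda/2$, each difference $g_a-P_t(a)$ is a sum of at most $N_1$ reduced functions. At time $0$ let $P_0$ have the single member $g$. Extend every $P_t$ by zero outside $W_t$, with $P_t=0$ if $W_t$ is empty.

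Define $G_t$ on $\{0,1\}^m$ by $(G_t)_a=P_t(a)$ for $a\in\{0,1\}^t$. Then $G_0=g$, so
$$g=G_{t^*}+\sum_{t=1}^{t^*}(G_{t-1}-G_t).\tag{5}$$
The function $G_{t^*}$ is either zero or a sum of at most $N_1$ terms $\pm1_V\,g(b)$ with $b\in\{0,1\}^m$. These terms have the required form, because $|g(b)|\le\lambda$.

Now fix $t$. The difference $G_{t-1}-G_t$ vanishes at prefixes outside $U_t$. At a prefix $a=a'e\in U_t$, with $e\in\{0,1\}$, it is
$$E(a)=\big(P_{t-1}(a')\big)_e-P_t(a).$$
The family $E$ has two useful properties.

*Each member is a short sum of reduced functions.* Indeed,
$$E(a)=\big(P_{t-1}(a')-g_{a'}\big)_e+\big(g_a-P_t(a)\big).$$
The first part is a sum of at most $N_1$ functions reduced at time $t$. So is the second if $a\in W_t$. If $a\notin W_t$, the second part is $g_a$, and Lemma 5.1 applies. In either case $2N_1+2^\kappa$ reduced functions suffice.

*The family is exactly sparse.* The cosets in $P_{t-1}$ have codimension $O(\log r)$ in $W_{t-1}$. Those in $P_t$ have codimension $O(\log r)$ in $W_t$, and hence in $U_t$. Separating the two values of $e$, we can write $E$ as a sum of at most $3N_1$ terms. Each is a fixed function times the indicator of a coset of codimension $O(\log r)$ in $U_t$. By Proposition 2.1, $E$ is $(s',0)$-concentrated with $s'=\min(n,r)^{O(\log r)}$.

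We may therefore apply Theorem 3.1 a second time, now with no error. On $U_t$,
$$E(a)=\sum_i\pm1_{V_i}(a)\,E(b_i),$$
with at most $N_2=\min(n,s')^{O(\log s')}$ terms. Expand each $E(b_i)$ into reduced functions. This puts $G_{t-1}-G_t$ in the required form.

Altogether (5) gives at most $N_1+nN_2(2N_1+2^\kappa)$ terms. Since $\log s'=O(\log r\cdot\log\min(n,r))$, the quantity $\log N_2$ is both $O(\log r\log^2n)$ and $O(\log^4r)$. The bound on $N$ follows. ■

PROOF OF THEOREM 1.1. Let $K(\lambda)$ be the largest value of $\mathrm{cs}(g)$ over integer valued $g$ with at most $n$ variables, rank at most $r$ and norm at most $\lambda$. Then $K(\lambda)=0$ for $\lambda<1$.

The product of a coset of prefixes and a coset of suffixes is a coset. Reduced functions still have rank at most $r$. So Lemma 5.2 gives
$$K(\lambda)\le N\cdot\max\{\lambda,\ K((1-\epsilon)\lambda)\}.$$
For $j=\lfloor\epsilon^{-1}\ln M\rfloor+1$ we have $(1-\epsilon)^jM<1$, and hence $K(M)\le MN^j$. Since $j=O(\log r\,\log 2M)$, the two bounds on $N$ give the two bounds of the theorem. ■

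## 6 Some Applications

A CHARACTERIZATION. Call a quantity *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$. Theorem 1.1 and the inequality $L(f)\le\mathrm{cs}(f)$ give the following.

**Corollary 6.1** *A sequence of integer valued functions of quasi-polynomial rank has quasi-polynomial spectral norm if and only if its members are signed sums of quasi-polynomially many coset indicators.*

DECISION TREES. Bellare [Be] bounds the norm of a decision tree over an arbitrary basis by a weight computed from the norms of its nodes. One majority node on $n$ variables makes that weight exponential, although the tree might still have small norm through cancellation. For shallow trees with symmetric nodes, we can now say when this happens.

**Corollary 6.2** *Let $T$ be a decision tree on $n\ge2$ variables with at most $d$ nodes on each root to leaf path. Suppose every node is a symmetric boolean function of a set of literals. Then*
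$$L(T)\le\mathrm{cs}(T)\le(2L(T))^{O(d^2\log^4n)}.$$

**Proof:** The tree is a sum, over at most $2^d$ paths, of products of at most $d$ symmetric functions of literals. Each factor has rank at most $n+1$. So $\mathrm{rk}(T)\le(2n+2)^d$ by Proposition 2.2. Apply Theorem 1.1. ■

SPARSE REPRESENTATIONS. The approximations of [SB] are real valued. Under a rank bound we can also get integer valued ones, which may then be reduced modulo two.

**Corollary 6.3** *Let $n,r\ge2$, and let $f$ be boolean with rank at most $r$ and norm at most $M$. Put $f'=(1-f)/2$. For some $K\le2^{O(\log(2M)\log^2r\log^2n)}$ the following hold.*

1. *The function $f'$ is an XOR of at most $K$ ANDs of parities and negated parities.*
2. *For $0<\delta<1$ there is a random integer valued function, with at most $2K^2/\delta$ nonzero Fourier coefficients, that equals $f'$ at each given input with probability at least $1-\delta$. Modulo two it is a polynomial of degree at most $\lceil\log(K/\delta)\rceil$.*

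**Proof:** The function $f'$ has rank at most $r+1$ and norm at most $M$. Apply Theorem 1.1, and reduce modulo two to get (1).

For (2), use Razborov's approximation of AND [Ra]. Replace the equations of each coset by $c=\lceil\log(K/\delta)\rceil$ random $\mathbf F_2$-combinations of them. A point inside the coset stays inside. A point outside is admitted with probability $2^{-c}$. Each new indicator has at most $2^c$ nonzero coefficients and $\mathbf F_2$-degree at most $c$. A union bound finishes the proof. ■

Theorem 3.1 also applies directly to sparse functions, viewed as families of constants. It shows that a boolean function with $s\ge2$ nonzero coefficients is a signed sum of $s^{O(\log s)}$ cosets of codimension $O(\log s)$. This is an analogue for cosets of the signed rectangle decomposition of low rank matrices in [HLS].

TWO LIMITS. Integrality cannot be dropped, even if real coefficients are allowed in the sum. Take algebraically independent $\alpha_1,\dots,\alpha_n\in(0,1/n)$. The function $\prod_i(1+\alpha_ix_i)$ has rank $1$ and norm at most $e$. Its $2^n$ values are linearly independent over the rationals, so any real combination of coset indicators equal to it has at least $2^n$ terms.

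Nor can signed sums be replaced by parity decision trees in Theorem 1.1. The sink function of Chattopadhyay, Mande and Sherif [CMS] is a sum of $m$ disjoint subcubes, so its rank and norm are at most $m$. Their lower bounds show that its parity decision trees have $2^{m^{\Omega(1)}}$ leaves.

PROBLEM. Can the dependence on the rank be removed from Theorem 1.1? And does every boolean function with polynomial norm and a *deterministic* ordered read-once program of polynomial width have a parity decision tree of quasi-polynomial size?

## References

[AFH] Ada, A., O. Fawzi and H. Hatami, "Spectral Norm of Symmetric Functions," *RANDOM* (2012).

[Be] Bellare, M., "The Spectral Norm of Finite Functions," Technical Report MIT/LCS/TR-495 (1991).

[CMS] Chattopadhyay, A., N. Mande and S. Sherif, "The Log-Approximate-Rank Conjecture Is False," *STOC* (2019).

[GOSSW] Gopalan, P., R. O'Donnell, R. Servedio, A. Shpilka and K. Wimmer, "Testing Fourier Dimensionality and Sparsity," *SIAM J. Computing* **40** (2011).

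[GS] Green, B. and T. Sanders, "Boolean Functions with Small Spectral Norm," *Geometric and Functional Analysis* **18** (2008).

[HLS] Hambardzumyan, L., S. Lovett and M. Shirley, "The Log-Rank Conjecture: New Equivalent Formulations," Preprint (2025).

[KM] Kushilevitz, E. and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum," *SIAM J. Computing* **22** (1993).

[Ni] Nisan, N., "Lower Bounds for Non-Commutative Computation," *STOC* (1991).

[Ra] Razborov, A., "Lower Bounds on the Size of Bounded Depth Circuits over a Complete Basis with Logical Addition," *Mathematical Notes* **41** (1987).

[RSV] Reingold, O., T. Steinke and S. Vadhan, "Pseudorandomness for Regular Branching Programs via Fourier Analysis," *RANDOM* (2013).

[Sa] Sanders, T., "Boolean Functions with Small Spectral Norm, Revisited," arXiv:1804.04050 (2018).

[SB] Siu, K. and J. Bruck, "On the Power of Threshold Circuits with Small Weights," *SIAM J. Discrete Math.* **4** (1991).

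[STV] Shpilka, A., A. Tal and B. L. Volk, "On the Structure of Boolean Functions with Small Spectral Norm," *ITCS* (2014).

[SVW] Steinke, T., S. Vadhan and A. Wan, "Pseudorandomness and Fourier Growth Bounds for Width 3 Branching Programs," *RANDOM* (2014).

[TWXZ] Tsang, H. Y., C. H. Wong, N. Xie and S. Zhang, "Fourier Sparsity, Spectral Norm, and the Log-Rank Conjecture," *FOCS* (2013).

[Zh] Zhang, S., "Parity Decision Trees of Depth $O(4^d\log\|\widehat f\|_1)$ for Boolean Functions $f$ of $\mathbf F_2$-Degree $d$," arXiv:2611.03452 (2026).
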